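# Upper and lower error bounds for parabolic optimal control problems with control and state constraints on nonsmooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the variational dG(0)–cG(1) discretization, on quasi-uniform simplicial meshes with constant time step, of a control problem for the heat equation with Neumann conditions and pointwise control and state constraints. The domain is a Lipschitz polytope in any dimension $d\ge2$, or a smooth convex planar domain. We assume a Slater condition, a bounded source term and a continuous initial value, and we do not couple $h$ and $k$. On convex domains the $L^2$ errors of control and state are $O(h|\log h|^{1/2}+k^{1/2}|\log k|^{1/2})$. On nonconvex polytopes the first term becomes $h^\lambda$, for every $\lambda$ below the elliptic regularity index. Examples with a nonzero source term show that neither exponent can be raised on convex domains or on polygons. Without a source term, the order in $k$ cannot exceed $3/4$, even for analytic data on a disc.

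**Keywords** Optimal control problem · Control and state constraints · Parabolic equation · Finite element method · Nonconvex domain · Lower error bound

## 1 Introduction

Our subject is the numerical approximation of the problem

$$\min_{y\in K_Y,\ u\in K_U} J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\frac\alpha2\|u\|_{L^2(\Omega_T)}^2 \tag{1.1}$$

subject to

$$y_t-\Delta y+y=f+u\ \text{ in }\Omega_T,\qquad \frac{\partial y}{\partial n}=0\ \text{ on }\Gamma\times(0,T],\qquad y(0)=y_0\ \text{ in }\Omega. \tag{1.2}$$

The bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, with boundary $\Gamma$, is a Lipschitz polytope or a convex planar domain of class $C^{1,1}$, and $\Omega_T=\Omega\times(0,T]$. The data are $\alpha>0$, $y_d\in L^2(\Omega_T)$, $f\in L^\infty(\Omega_T)$ and $y_0\in C(\bar\Omega)$. With constants $a<b$ and $\phi$, the admissible sets are

$$K_U=\{u\in L^2(\Omega_T):a\le u\le b\ \text{a.e.}\},\qquad K_Y=\{y\in C(\bar\Omega_T):y\le\phi\}. \tag{1.3}$$

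The closest earlier work is that of Gong and Hinze [11]. They use variational discretization [14], linear elements of mesh size $h$ and the dG(0) method with step $k$. Under a Slater condition they prove

$$\alpha\|u-u_{h,k}\|^2_{L^2(\Omega_T)}+\|y-Y_{h,k}\|^2_{L^2(\Omega_T)}\le Cs^2|\log h|^2\big(h^{2-4/s}+k^{1-2/s}\big). \tag{1.4}$$

Their theorem is stated for $f=0$, a smooth convex planar domain, $y_0\in W^{2-2/s,s}(\Omega)$ with $4<s<\infty$, and $k\ge Ch^2|\log h|^3$. Controls depending only on time are treated in [9], and constraints on spatial averages in [17]. Christof and Vexler [6] obtain improved regularity of the multipliers and, for a problem without control constraints, error estimates of order essentially $h+k^{1/2}$. Maximum norm estimates without coupling are proved in [15] for the Dirichlet problem on convex polygons and polyhedra. For elliptic problems without control constraints, first order up to a logarithm is known [2, 5], and [2] also treats nonconvex domains.

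We keep the discretization and the Slater condition of [11]. Theorem 3 shows that, for all sufficiently small $h$ and $k$,

$$\alpha\|u-u_{h,k}\|^2_{L^2(\Omega_T)}+\|y-Y_{h,k}\|^2_{L^2(\Omega_T)}\le C\begin{cases}h^2|\log h|+k|\log k|&\text{if $\Omega$ is convex},\\ h^{2\lambda}+k|\log k|&\text{otherwise}.\end{cases} \tag{1.5}$$

Here $\lambda$ is any positive number below the elliptic regularity index $\lambda_\Omega$ defined in Sect. 2. On nonsmooth domains the maximum norm error of the state is in general much larger than the right-hand side of (1.5). We show that the *maximum value* of the state is nevertheless approximated to this accuracy, above any fixed level exceeding $\max y_0$. This is all that the constraint requires.

We also prove lower bounds. If $\Omega$ is convex or a polygon, the exponents $1/2$ in $k$ and $\lambda_\Omega$ in $h$ for the control error cannot be raised (Theorem 4). These examples use a source term $f\neq0$, as do the experiments in [11]. For $f=0$ and analytic data on a disc, the order in $k$ is in general at most $3/4$ (Theorem 5). Thus the first order in $k$ observed in those experiments does not hold in general when control constraints are present.

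Section 2 contains the setting and a growth estimate for nonnegative solutions. The discrete state equation is analyzed in Sect. 3, and (1.5) is proved in Sect. 4. Section 5 gives the examples.

## 2 Optimal control problem

The positive constants $c$ and $C$ may change from line to line and do not depend on $h$ or $k$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $(\cdot,\cdot)_T$ and $\|\cdot\|_T$ for those of $L^2(\Omega_T)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

Let $A\ge1$ be the self-adjoint Neumann realization of $-\Delta+1$. We define $\lambda_\Omega$ as the supremum of all $\lambda\in(0,1]$ for which

$$\|v\|_{H^{1+\lambda}(\Omega)}\le C\|A^{(1+\lambda)/2}v\|\qquad\forall v\in D(A). \tag{2.1}$$

This is the shift theorem $A^{-1}:H^{1-\lambda}(\Omega)^*\to H^{1+\lambda}(\Omega)$. By interpolation it holds for all $0<\lambda<\lambda_\Omega$. One always has $\lambda_\Omega\ge1/2$ [20]. On convex domains (2.1) holds with $\lambda=1$ [12], and on a polygon with largest angle $\Theta>\pi$ one has $\lambda_\Omega=\pi/\Theta$ [7, 12]. From now on we take $\lambda=1$ if $\Omega$ is convex, and we fix $\lambda\in(0,\lambda_\Omega)$ otherwise.

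The semigroup $S(t)=e^{-tA}$ satisfies $S(t)1=e^{-t}$. On a bounded Lipschitz domain the Neumann problem satisfies the parabolic Harnack inequality up to the boundary, and we use two consequences for the kernel $G_t$ of $S(t)$ [13, Chaps. 2, 3]. For $0<t\le T$ and $x,\zeta\in\bar\Omega$,

$$ct^{-d/2}e^{-C|x-\zeta|^2/t}\le G_t(x,\zeta)\le Ct^{-d/2}e^{-c|x-\zeta|^2/t}. \tag{2.2}$$

Moreover there is $\vartheta>0$ such that, if $t'\le t$ and $\varrho^2:=|x-x'|^2+t-t'\le t/4$,

$$|G_t(x,\zeta)-G_{t'}(x',\zeta)|\le C(\varrho/\sqrt t)^{\vartheta}\,t^{-d/2}e^{-c|x-\zeta|^2/t}. \tag{2.3}$$

Put $(\mathcal Gg)(t)=\int_0^tS(t-s)g(s)\,ds$. The state belonging to $v\in K_U$ is $y[v]=S(\cdot)y_0+\mathcal G(f+v)$. It is continuous on $\bar\Omega_T$ by (2.2) and (2.3), and bounded uniformly in $v$.

**Assumption 1** (Slater condition) For some $\hat u\in K_U$ one has $y[\hat u]<\phi$ on $\bar\Omega_T$.

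In particular $y_0<\phi$. By strict convexity, (1.1) has a unique solution $u$ with state $y=y[u]$. Among feasible controls it is characterized by

$$\alpha(u,v-u)_T+(y-y_d,\mathcal G(v-u))_T\ge0\qquad\forall v\in K_U\text{ with }y[v]\le\phi. \tag{2.4}$$

The following lemma replaces all regularity assumptions on the state. At a zero of $w$ it reduces to the quadratic growth familiar from parabolic obstacle problems (see, e.g., [4]).

**Lemma 1** *Let $M,t_*,\sigma>0$. Let $w\in C(\bar\Omega_T)$ solve $w_t+Aw=F$, with $0\le w\le M$ and $|F|\le M$. Then for $x,\xi\in\bar\Omega$, $t_*\le \bar t\le T$ and $0\le t\le \bar t$,*

$$|w(\xi,t)-w(x,\bar t)|\le\sigma w(x,\bar t)+C_\sigma\big(|\xi-x|^2+\bar t-t\big), \tag{2.5}$$

*where $C_\sigma$ depends only on $\sigma$, $M$, $t_*$, $T$ and $\Omega$.*

*Proof* Fix $(x,\bar t)$ and write $\varrho^2=|\xi-x|^2+\bar t-t$. Duhamel's formula gives

$$\|w(t)-S(t-s)w(s)\|_\infty\le M(t-s),\qquad 0\le s\le t. \tag{2.6}$$

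We first prove

$$w(\xi,t)\le C\big(w(x,\bar t)+\varrho^2\big). \tag{2.7}$$

Take $m>w(x,\bar t)$ and let $H<\infty$ be the maximum of $w(\xi,t)/(m+\varrho^2)$ over $\bar\Omega\times[0,\bar t]$. The quotient is at most $1$ if $\varrho=0$, and at most $2M/t_*$ if $2\varrho^2>t_*$. In the remaining case put $s=\bar t-2\varrho^2\ge0$. Since $\varrho^2\le t-s\le2\varrho^2$ and $|\xi-x|\le\varrho$, (2.2) and (2.6) give

$$w(\xi,t)\le2M\varrho^2+C\varrho^{-d}\int_\Omega e^{-c|\zeta-x|^2/\varrho^2}w(\zeta,s)\,d\zeta .$$

Split the integral at $|\zeta-x|=K\varrho$. In the outer part use $w(\zeta,s)\le H(m+|\zeta-x|^2+2\varrho^2)$. For a sufficiently large fixed $K$, this part contributes at most $\frac12H(m+\varrho^2)$. By $w\ge0$, the lower bound in (2.2), and (2.6), the inner part contributes at most

$$C_K\big(S(2\varrho^2)w(s)\big)(x)\le C_K(m+2M\varrho^2).$$

Hence $H\le C+H/2$. Letting $m\downarrow w(x,\bar t)$ proves (2.7).

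Now let $m=w(x,\bar t)$. Choose $\beta>0$ with $\beta M\le\min\{t_*,\sigma/4\}$, put $R^2=\beta m\le t_*$, and let $\delta\in(0,1/2)$. If $\varrho<\delta R$, we apply (2.6) with $s=\bar t-R^2$ at the times $t$ and $\bar t$. By (2.3) and (2.7),

$$|w(\xi,t)-m|\le2MR^2+C\delta^\vartheta R^{-d}\int_\Omega e^{-c|\zeta-x|^2/R^2}w(\zeta,s)\,d\zeta\le\Big(\frac\sigma2+C\delta^\vartheta(1+\beta)\Big)m .$$

Fix $\delta$ so that this is at most $\sigma m$. If $\varrho\ge\delta R$, then $m\le\varrho^2/(\beta\delta^2)$ and (2.5) follows from (2.7). □

## 3 Finite element discretization and error estimates for the state equation

Let $\mathcal T^h$ be a shape regular, quasi-uniform family of simplicial triangulations with mesh size $h$ and nodes $x_j$. A polytope is triangulated exactly. In the curved planar case we proceed as in [11]: the boundary nodes lie on $\Gamma$, and each boundary triangle is enlarged by the adjacent part of $\Omega$, which has width $O(h^2)$. In both cases $V^h$ is the space of continuous functions that are affine on each cell $\mathsf K$, and all integrals are taken over $\Omega$.

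We use the local inverse estimates and a quasi-interpolation operator $\Pi_h$ with

$$\|v-\Pi_hv\|_{L^2(\mathsf K)}+h\|\nabla(v-\Pi_hv)\|_{L^2(\mathsf K)}\le Ch^m|v|_{H^m(\tilde{\mathsf K})},\qquad m=1,2, \tag{3.1}$$

where $\tilde{\mathsf K}$ is the patch around $\mathsf K$ [3]. Let $P_h$ be the $L^2$ projection onto $V^h$, and define $A_h$ by $(A_hv,\chi)=(\nabla v,\nabla\chi)+(v,\chi)$ for $v,\chi\in V^h$. Put

$$S_h(t)=e^{-tA_h}P_h,\qquad E(t)=S_h(t)-S(t).$$

Since $A_h1=1$, we have $S_h(t)1=e^{-t}$ and $E(t)1=0$. The semidiscrete approximation of $y=S(\cdot)y_0+\mathcal Gg$ is

$$y_h(t)=S_h(t)y_0+\int_0^tS_h(t-s)g(s)\,ds.$$

Let $k=T/N$, $t_n=nk$ and $I_n=(t_{n-1},t_n]$. The dG(0)–cG(1) approximation $Y$ equals $Y^n\in V^h$ on $I_n$, where $Y^0=P_hy_0$ and $Y^n-Y^{n-1}+kA_hY^n=\int_{I_n}P_hg\,dt$. With $Q^n=(I+kA_h)^{-n}P_h$ this reads

$$Y^n=Q^ny_0+(\mathcal G_{h,k}g)^n,\qquad(\mathcal G_{h,k}g)^n=\sum_{i=1}^n\int_{I_i}Q^{n-i+1}g(s)\,ds. \tag{3.2}$$

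We assume $h,k\le1/3$ and abbreviate

$$\varepsilon_h=\begin{cases}h^2|\log h|&\text{if }\lambda=1,\\h^{2\lambda}&\text{if }\lambda<1,\end{cases}\qquad\varepsilon=\varepsilon_h+k|\log k|. \tag{3.3}$$

The next three lemmas adapt known techniques, namely exponential weights [8] and resolvent estimates [22]. Maximum norm analyticity of $S_h$ is known for smooth domains [21] and for the Dirichlet problem on polyhedra [16]. We need localized versions in the present setting, so we give the proofs.

For $x\in\bar\Omega$, $r>0$ and a constant $\kappa>0$ fixed in Lemma 2, set

$$|v|_{x,r}=r^{-d/2}\big\|e^{-\kappa|\cdot-x|/r}v\big\| .$$

We use two elementary properties without comment. For $r'\le r$ one has $|v|_{x,r'}\le(r/r')^{d/2}|v|_{x,r}$. If $|v(\xi)|\le\beta_1+\beta_2|\xi-x|^2$, then $|v|_{x,r}\le C(\beta_1+\beta_2r^2)$.

**Lemma 2** *There is $\kappa>0$ such that for $x\in\bar\Omega$, $r\ge h$, $0<t\le r^2$ and $i=0,1,2$,*

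$$|S(t)v|_{x,r}+t^i|S_h^{(i)}(t)v|_{x,r}\le C|v|_{x,r},\qquad|E(t)v|_{x,r}\le C(h^2/t)^\lambda|v|_{x,r}. \tag{3.4}$$

*The same estimates hold in $\|\cdot\|$ for all $t>0$.*

*Proof* We complexify all spaces. Let $z\ne0$ with $|\arg z|\le3\pi/4$, and put $B_z(v,\chi)=(\nabla v,\nabla\chi)+(1+z)(v,\chi)$. Let $\omega>0$ be a weight such that $\log\omega$ has Lipschitz constant

$$\gamma\le c_0\min\{h^{-1},|z|^{1/2}\}, \tag{3.5}$$

where $c_0\le1$ will be chosen small. Set $\|v\|_{z,\omega}^2=\|\omega\nabla v\|^2+(1+|z|)\|\omega v\|^2$, so that $|B_z(v,\chi)|\le\|v\|_{z,\omega}\|\chi\|_{z,1/\omega}$.

For $v\in H^1(\Omega)$ take $\chi=\omega^2v$. For $v\in V^h$ take instead the nodal interpolant of $\omega^2v$. In both cases

$$\|\omega^{-1}(\chi-\omega^2v)\|\le C\gamma h\|\omega v\|,\qquad\|\omega^{-1}(\nabla\chi-\omega^2\nabla v)\|\le C\gamma\|\omega v\|. \tag{3.6}$$

To see this in the discrete case, let $\omega_{\mathsf K}$ be a value of $\omega$ on the cell $\mathsf K$. Then $|\omega^2-\omega_{\mathsf K}^2|\le C\gamma h\,\omega_{\mathsf K}^2$ on $\mathsf K$. The affine function $\chi-\omega_{\mathsf K}^2v$ therefore has nodal values bounded by $C\gamma h\,\omega_{\mathsf K}^2\|v\|_{L^\infty(\mathsf K)}$, and the inverse estimates give (3.6).

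By (3.5) and (3.6), $\|\chi\|_{z,1/\omega}\le C\|v\|_{z,\omega}$. Also, $B_z(v,\chi)$ differs from $\|\omega\nabla v\|^2+(1+z)\|\omega v\|^2$ by at most $Cc_0\|v\|^2_{z,\omega}$. Since $|\arg z|\le3\pi/4$, a small $c_0$ yields

$$|B_z(v,\chi)|\ge c\|v\|_{z,\omega}^2. \tag{3.7}$$

Now let $v=(z+A)^{-1}g$ and $v_h=(z+A_h)^{-1}P_hg$. From (3.7) and Galerkin orthogonality,

$$\|v\|_{z,\omega}+\|v_h\|_{z,\omega}\le C(1+|z|)^{-1/2}\|\omega g\|,\qquad\|v-v_h\|_{z,\omega}\le C\|v-\Pi_hv\|_{z,\omega}. \tag{3.8}$$

The weight $1/\omega$ also satisfies (3.5). With $v'=(\bar z+A)^{-1}g'$ we obtain

$$|(v-v_h,g')|=|B_z(v-v_h,v'-\Pi_hv')|\le C\|v-\Pi_hv\|_{z,\omega}\|v'-\Pi_hv'\|_{z,1/\omega}. \tag{3.9}$$

We claim that

$$\|\omega(v-v_h)\|\le C(h^2|z|)^\lambda|z|^{-1}\|\omega g\| \tag{3.10}$$

holds for $\omega=1$, and for $\omega=e^{-\kappa|\cdot-x|/r}$ when $|z|\ge r^{-2}$. By (3.8) we may assume $h^2|z|\le1$.

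If $\Omega$ is convex, take $\kappa=c_0$. On a bounded convex domain, an $L^2$ vector field $X$ with square integrable divergence and curl and with $X\cdot n=0$ satisfies $\|\nabla X\|\le C(\|\operatorname{div}X\|+\|\operatorname{curl}X\|)$ [19]. Applied to $X=\omega\nabla v$, this gives

$$\|\omega\nabla^2v\|\le C\big(\|\omega\Delta v\|+\gamma\|\omega\nabla v\|\big)\le C\|\omega g\|,$$

by $\Delta v=(1+z)v-g$ and (3.8). Hence $\|v-\Pi_hv\|_{z,\omega}\le Ch\|\omega g\|$ by (3.1). The same holds for $v'$ with the weight $1/\omega$, and (3.9) gives (3.10).

If $\Omega$ is not convex, choose $\lambda'\in(\lambda,\lambda_\Omega)$. Interpolation in (3.1), together with (2.1) and the spectral theorem, gives

$$\|v-\Pi_hv\|_{z,1}\le Ch^{\lambda'}|z|^{(\lambda'-1)/2}\|g\|.$$

By (3.9), the operator $g\mapsto v-v_h$ has norm at most $C(h^2|z|)^{\lambda'}|z|^{-1}$ for the weight $1$. By (3.8), it has norm at most $C|z|^{-1}$ for the weight $e^{-c_0|\cdot-x|/r}$. Interpolation between these weighted $L^2$ spaces [1, Chap. 5] gives (3.10) with $\kappa=(1-\lambda/\lambda')c_0$.

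Finally, $S_h^{(i)}(t)=\frac1{2\pi\mathrm i}\int z^ie^{zt}(z+A_h)^{-1}P_h\,dz$, where the contour is the boundary of $\{|\arg z|\le3\pi/4,\ |z|\ge1/t\}$. The analogous formula holds for $S(t)$. Inserting (3.8) and (3.10) proves the lemma. □

**Lemma 3** *For $x\in\bar\Omega$, $0<t\le T$, $r=\max\{h,\sqrt t\}$ and $i=0,1,2$,*

$$|(S_h^{(i)}(t)v)(x)|\le Ct^{-i}|v|_{x,r}. \tag{3.11}$$

*Proof* For $t\le2h^2$ this follows from Lemma 2 and the inverse estimate $|\chi(x)|\le C|\chi|_{x,h}$ on $V^h$.

Let $K_l$ be the best constant in (3.11) for $i=0$ and $2^lh^2\le t\le\min\{2^{l+1}h^2,T\}$. Then $K_0\le C$. For such a $t$ with $l\ge1$, put $\tau_j=2^{-j}t$. Telescoping gives

$$S_h(t)v=S_h(\tau_l)S(t-\tau_l)v+\sum_{j=1}^lS_h(\tau_j)E(\tau_j)S(t-\tau_{j-1})v. \tag{3.12}$$

For $t/2\le s\le t$, (2.2) and the Cauchy–Schwarz inequality yield

$$|(S(s)v)(\xi)|\le C|v|_{\xi,\sqrt t}\le Ce^{\kappa|\xi-x|/\sqrt t}|v|_{x,\sqrt t}.$$

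Since $\tau_j\le t/2$ for $j\ge1$, it follows that $|S(s)v|_{x,\sqrt{\tau_j}}\le C|v|_{x,\sqrt t}$. This also holds for $s=0$ and $j=1$, the only other case in (3.12). Lemma 2 now gives

$$K_l\le C\Big(K_0+\sum_{j=0}^{l-1}2^{-j\lambda}K_j\Big).$$

By the discrete Gronwall inequality, $\sup_lK_l\le C$. For $i=1,2$ use $S_h^{(i)}(t)=S_h(t/2)S_h^{(i)}(t/2)$ and Lemma 2. □

**Lemma 4** *Let $p\in\{1,2,\infty\}$, $1\le n\le N$, $t>0$ and $|t-t_n|\le2k$. Then*

$$\|Q^nv\|_p\le C\|v\|_p,\qquad\|Q^nv-S_h(t)v\|_p\le Cn^{-1}\|v\|_p. \tag{3.13}$$

*The solutions $y$, $y_h$, $Y$ with data $y_0$, $g$ satisfy*

$$\|Y^n-y_h(t)\|_\infty\le C\big(n^{-1}\|y_0\|_\infty+k|\log k|\,\|g\|_{L^\infty(\Omega_T)}\big),\qquad t\in I_n, \tag{3.14}$$

$$\|\mathcal Gg-\mathcal G_{h,k}g\|_T\le C\varepsilon\|g\|_T,\qquad\|y-Y\|_T^2\le C\varepsilon\big(\|y_0\|^2+\|g\|_T^2\big). \tag{3.15}$$

*Proof* We have $\|S_h^{(i)}(s)v\|_p\le Cs^{-i}\|v\|_p$ for all $s>0$ and $i\le2$. For $p=2$ this is Lemma 2. For $p=\infty$ and $s\le T$ it is Lemma 3. For $s>T$ we split off the factor $S_h(T/2)$, which is bounded from $L^2$ to $L^\infty$ by Lemma 3. The case $p=1$ follows by duality.

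Next,

$$Q^n=\int_0^\infty S_h(s)\pi_n(s)\,ds,\qquad\pi_n(s)=\frac{s^{n-1}e^{-s/k}}{k^n(n-1)!}, \tag{3.16}$$

where $\pi_n$ is a probability density with mean $t_n$ and variance $t_n^2/n$. This gives the first bound in (3.13).

The operator $S_h(s)-S_h(t_n)-(s-t_n)S_h'(t_n)$ has norm at most $C(s-t_n)^2/t_n^2$. This follows from Taylor's formula if $s\ge t_n/2$, and from the triangle inequality otherwise. Integrating against $\pi_n$ shows that $Q^n-S_h(t_n)$ has norm at most $C/n$. The same is true of $S_h(t_n)-S_h(t)$, by the bound for $S_h'$ if $n\ge4$ and by boundedness otherwise. This proves (3.13). Inserting (3.13) in (3.2) and using $\sum_{i\le N}1/i\le C|\log k|$ gives (3.14).

Let $\beta(\tau)=\min\{1,\ k/|\tau|+(h^2/|\tau|)^\lambda\}$, so that $\int_{-k}^T\beta\le C\varepsilon$. For $t\in I_n$, (3.13) and Lemma 2 give

$$\|Q^ny_0-S(t)y_0\|\le C\beta(t)\|y_0\|,\qquad\|(\mathcal G_{h,k}g)^n-(\mathcal Gg)(t)\|\le C\int_0^{t_n}\beta(t-s)\|g(s)\|\,ds .$$

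Young's convolution inequality and $\beta^2\le\beta$ yield (3.15). □

We now combine these bounds with Lemma 1. For a nonnegative solution, the part of the pointwise error that exceeds $C\varepsilon_h$ is controlled by the value of the solution itself.

**Theorem 1** *Let $w$ be as in Lemma 1, let $w_h$ be its semidiscrete approximation, and let $2h^2\le t_*$. Then*

$$|w(x,\bar t)-w_h(x,\bar t)|\le\tfrac12w(x,\bar t)+C\varepsilon_h\qquad\forall x\in\bar\Omega,\ \bar t\in[t_*,T], \tag{3.17}$$

*where $C$ depends on $w$ only through $M$ and $t_*$.*

*Proof* Put $m=w(x,\bar t)$ and

$$W(\tau)=S_h(\tau)w(\bar t-\tau)+\int_0^\tau S_h(s)F(\bar t-s)\,ds .$$

This is the semidiscrete solution at time $\bar t$, restarted from the exact solution at time $\bar t-\tau$. In particular $W(\bar t)=w_h(\bar t)$. Let $h^2\le\tau\le\bar t/2$. Duhamel's formula and $E(\tau)1=0$ give

$$W(2\tau)-W(\tau)=S_h(\tau)E(\tau)\big(w(\bar t-2\tau)-m\big)+\int_0^\tau S_h(\tau)E(s)F(\bar t-\tau-s)\,ds. \tag{3.18}$$

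For $0<s\le\tau$ we have the identity

$$S_h(\tau)E(s)=S_h(\tau/2)\big(E(\tau/2+s)-E(\tau/2)S(s)\big).$$

Lemmas 2 and 3 therefore imply, uniformly in $s$,

$$|(S_h(\tau)E(s)v)(x)|\le C(h^2/\tau)^\lambda|v|_{x,\sqrt{2\tau}}.$$

By Lemma 1, $|w(\bar t-2\tau)-m|_{x,\sqrt{2\tau}}\le C(\sigma m+C_\sigma\tau)$. After enlarging $C_\sigma$, (3.18) gives

$$|(W(2\tau)-W(\tau))(x)|\le C(h^2/\tau)^\lambda(\sigma m+C_\sigma\tau), \tag{3.19}$$

with $C$ independent of $\sigma$.

Let $\tau_j=2^{-j}\bar t$ and choose $l$ with $h^2\le\tau_l<2h^2$. Lemmas 1 and 3 yield

$$|W(\tau_l)(x)-m|\le C|w(\bar t-\tau_l)-m|_{x,\sqrt{\tau_l}}+(1-e^{-\tau_l})m+CM\tau_l\le C(\sigma m+C_\sigma h^2).$$

We add (3.19) for $\tau=\tau_1,\dots,\tau_l$ and use

$$\sum_{j=1}^l(h^2/\tau_j)^\lambda\le C,\qquad\sum_{j=1}^l(h^2/\tau_j)^\lambda\tau_j\le C\varepsilon_h .$$

The result is $|w_h(x,\bar t)-m|\le C\sigma m+CC_\sigma\varepsilon_h$. It remains to choose $\sigma$ with $C\sigma\le1/2$. □

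**Theorem 2** *Let $y_0\in C(\bar\Omega)$, $\phi_0>\max y_0$ and $M_0>0$. There are $C_1,h_0,k_0>0$ with the following property. Let $|g|\le M_0$, let $y$ and $Y$ be the exact and discrete solutions with data $y_0$, $g$, and set*

$$\Phi=\max\Big\{\phi_0,\ \max_{\bar\Omega_T}y\Big\},\qquad\Phi_{h,k}=\max\Big\{\phi_0,\ \max_{n\ge1,\,j}Y^n(x_j)\Big\}.$$

*Then $|\Phi-\Phi_{h,k}|\le C_1\varepsilon$ for all $h\le h_0$ and $k\le k_0$.*

*Proof* We first treat small times. By Lemma 3,

$$|(S_h(t)y_0)(x)-e^{-t}y_0(x)|\le C|y_0-y_0(x)|_{x,r},\qquad r=\max\{h,\sqrt t\}.$$

Since $y_0$ is uniformly continuous, $\|S_h(t)y_0-y_0\|_\infty\to0$ as $(h,t)\to0$. By (3.16) and Markov's inequality, also $\|Q^ny_0-y_0\|_\infty\to0$ as $(h,t_n)\to0$. Moreover $\|(\mathcal G_{h,k}g)^n\|_\infty\le CM_0t_n$. Hence there are $t_*,h_0>0$, independent of $g$ and with $2h_0^2\le t_*$, such that

$$y(t)\le\phi_0\ \text{ for }t\le t_*,\qquad Y^n\le\phi_0\ \text{ for }t_n\le t_*,\ h\le h_0. \tag{3.20}$$

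The function $w=\Phi-y$ is nonnegative and solves $w_t+Aw=\Phi-g$. It satisfies the hypotheses of Lemma 1 with $M$ independent of $g$, and $w_h=\Phi-y_h$.

For $t_n\ge t_*$, Theorem 1 gives $w_h(t_n)\ge-C\varepsilon_h$. Since $1/n\le k/t_*$, (3.14) then gives $Y^n\le\Phi+C\varepsilon$. Together with (3.20), this shows $\Phi_{h,k}\le\Phi+C\varepsilon$.

For the converse we may assume $\Phi>\phi_0$. Then $w(x,\bar t)=0$ at some point with $\bar t>t_*$. Let $\bar t\in I_n$ and let $x_j$ be a node with $|x_j-x|\le Ch$. Lemma 1 gives $w(x_j,\bar t)\le Ch^2$, so $w_h(x_j,\bar t)\le C\varepsilon_h$ by Theorem 1. By (3.14), $Y^n(x_j)\ge\Phi-C\varepsilon$. □

## 4 Error estimates for the optimal control problem

Let $Y[v]$ denote the discrete solution (3.2) with $g=f+v$. The variational discretization of (1.1) is

$$\min_{v\in K_U}J_{h,k}(v):=J(Y[v],v)\quad\text{subject to}\quad Y[v]^n(x_j)\le\phi\ \text{ for }1\le n\le N\text{ and all }j. \tag{4.1}$$

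This is the scheme of [11]. There $y_d$ is replaced by its means over the intervals $I_n$, which changes the functional only by a constant.

**Theorem 3** *Let $\Omega$ be a bounded Lipschitz polytope in $\mathbb R^d$, $d\ge2$, or a bounded convex planar $C^{1,1}$ domain, meshed as in Sect. 3. Let $y_0\in C(\bar\Omega)$, $f\in L^\infty(\Omega_T)$ and $y_d\in L^2(\Omega_T)$, and let Assumption 1 hold. There are $h_0,k_0>0$ such that for all $h\le h_0$ and $k\le k_0$, problem (4.1) has a unique solution $u_{h,k}$. With $Y_{h,k}=Y[u_{h,k}]$,*

$$\alpha\|u-u_{h,k}\|_{L^2(\Omega_T)}^2+\|y-Y_{h,k}\|_{L^2(\Omega_T)}^2\le C\big(\varepsilon_h+k|\log k|\big). \tag{4.2}$$

*Here $\varepsilon_h=h^2|\log h|$ if $\Omega$ is convex, and $\varepsilon_h=h^{2\lambda}$ with any fixed $\lambda\in(0,\lambda_\Omega)$ otherwise.*

*Proof* We use the two-way feasibility argument of [10, 18], with Theorem 2 in place of a maximum norm estimate. Choose $\delta>0$ with $y[\hat u]\le\phi-3\delta$. Apply Theorem 2 with $\phi_0=\phi-2\delta$ and $M_0=\|f\|_{L^\infty(\Omega_T)}+|a|+|b|$, and reduce $h_0,k_0$ so that $C_1\varepsilon\le\delta$.

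Then $Y[\hat u]\le\phi-\delta$ at all nodes. Thus (4.1) is feasible, and it has a unique solution by strict convexity. Theorem 2 also gives

$$Y[u]\le\phi+C_1\varepsilon\ \text{ at all nodes},\qquad y[u_{h,k}]\le\phi+C_1\varepsilon\ \text{ on }\bar\Omega_T .$$

Put $\sigma=C_1\varepsilon/\delta\le1$. Then $u+\sigma(\hat u-u)$ is feasible for (4.1), and $u_{h,k}+\sigma(\hat u-u_{h,k})$ is feasible for (1.1).

Let $e=u_{h,k}-u$. We insert the second of these controls in (2.4), and the first in the corresponding inequality for (4.1). All controls and states are bounded in $L^2(\Omega_T)$, so

$$\alpha(u,e)_T+(y-y_d,\mathcal Ge)_T\ge-C\varepsilon,\qquad-\alpha(u_{h,k},e)_T-(Y_{h,k}-y_d,\mathcal G_{h,k}e)_T\ge-C\varepsilon .$$

Adding the two inequalities gives

$$\alpha\|e\|_T^2\le C\varepsilon+\big(y-y_d,(\mathcal G-\mathcal G_{h,k})e\big)_T+(y-Y_{h,k},\mathcal G_{h,k}e)_T .$$

The second term on the right is at most $C\varepsilon$ by (3.15). In the third we write $\mathcal G_{h,k}e=(Y_{h,k}-y)+(y-Y[u])$. This yields

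$$\alpha\|e\|_T^2+\|y-Y_{h,k}\|_T^2\le C\varepsilon+\|y-Y_{h,k}\|_T\,\|y-Y[u]\|_T .$$

Since $\|y-Y[u]\|_T^2\le C\varepsilon$ by (3.15), Young's inequality gives (4.2). □

In the setting of [11], estimate (4.2) removes the loss in the exponents of (1.4), for every admissible $s$. For the smoothest initial values, the choice $s=|\log h|$ turns (1.4) into $C|\log h|^4(h^2+k)$. Under the coupling required there, (4.2) is smaller by a factor of order at least $|\log h|^3$.

On polygons the gain over a global maximum norm argument is a power of $h$. At a corner of angle $\Theta>\pi/2$ the state generally contains the function $r^{\pi/\Theta}\cos(\pi\varphi/\Theta)$ in polar coordinates. Its uniform approximation from $V^h$ is no better than $h^{\pi/\Theta}$, so such an argument gives at most $h^{\pi/(2\Theta)}$ for the control. On a regular hexagon this is $h^{3/4}$, whereas Theorem 3 gives $h|\log h|^{1/2}$. On an L-shaped domain it is $h^{1/3}$, whereas Theorem 3 gives every order below $2/3$.

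## 5 Examples

The two examples below have known solutions, and we bound their discretization errors from below. In both, $\alpha=1$, $a=-2$ and $b=-1$. The data are chosen so that the state $y=y[u]$ of the control $u\equiv-1$ satisfies

$$y_0<\phi,\qquad y\le\phi,\qquad\|y-Y[u]\|_T\le C\varepsilon. \tag{5.1}$$

Assumption 1 then holds with $\hat u\equiv-2$, whose state is $y-(1-e^{-t})$.

We choose a nonnegative $q\in L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$ that equals $1$ outside a compact subset of $\Omega\times(0,T)$, and set

$$y_d=y-(-\partial_t+A)(1-q).$$

Then $\mathcal G^*(y-y_d)=1-q$, and the left-hand side of (2.4) equals $(q,u-v)_T\ge0$. So $u$ is optimal. From now on we write

$$v=u-u_{h,k}\ge0,\qquad Z=Y[u]^N .$$

The mechanism is as follows. Where $Z$ exceeds $\phi$, feasibility forces $v$ to have a certain mass. Optimality then concentrates this mass on a small set, which makes $\|v\|_T$ large.

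**Lemma 5** *Assume (5.1), and let $h,k$ be sufficiently small. For every measurable $\Sigma\subset\Omega$,*

$$\int_\Sigma(\mathcal G_{h,k}v)^N\ge\int_\Sigma(Z-\phi)-Ch^3. \tag{5.2}$$

*Moreover there is $C_1$ such that, whenever $0\le\tilde v\le1$ and $y-\mathcal G\tilde v\le\phi-C_1\varepsilon$,*

$$(q,v)_T\le(q,\tilde v)_T+C\big(\|\tilde v\|_T^2+\varepsilon^2\big). \tag{5.3}$$

*Proof* The function $Y_{h,k}^N=Z-(\mathcal G_{h,k}v)^N$ is uniformly bounded by (3.13), and it is at most $\phi$ at the nodes. It can exceed $\phi$ only in the curved boundary strip, which has measure $O(h^2)$, and there by at most $Ch$. This proves (5.2).

By Theorem 2 with $\max y_0<\phi_0<\phi$, the control $u-\tilde v$ is feasible for (4.1). Hence $J_{h,k}(u-v)\le J_{h,k}(u-\tilde v)$. By (3.15) and (5.1), every $g\in L^2(\Omega_T)$ satisfies

$$J_{h,k}(u-g)-J_{h,k}(u)=(q,g)_T+\tfrac12\|g\|_T^2+\tfrac12\|\mathcal G_{h,k}g\|_T^2+O(\varepsilon\|g\|_T).$$

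We apply this with $g=v$ and $g=\tilde v$ and use Young's inequality to obtain (5.3). □

Both examples use a nonconstant eigenfunction, $A\psi=\nu\psi$. Thus $\nu>1$, $\int_\Omega\psi=0$, and $\psi\in C(\bar\Omega)$ by (2.3). Let $\mathcal R_h\psi=\nu A_h^{-1}P_h\psi$ be its Ritz projection, and put

$$\eta_h=\|\psi-\mathcal R_h\psi\|_{H^1(\Omega)},\qquad\rho_h=\mathcal R_h\psi-P_h\psi=(\nu A_h^{-1}-1)P_h\psi .$$

By (2.1) and the Aubin–Nitsche argument,

$$\|\rho_h\|+\|\psi-P_h\psi\|\le2\|\psi-\mathcal R_h\psi\|\le Ch^\lambda\eta_h\le Ch^{2\lambda}. \tag{5.4}$$

If $\Lambda$ is bounded on $[1,\infty)$ and Lipschitz on $[1,2\nu]$, then $|\Lambda(s)-\Lambda(\nu)|\le C|\nu/s-1|$. Therefore

$$\|\Lambda(A_h)P_h\psi-\Lambda(\nu)P_h\psi\|\le C\|\rho_h\|. \tag{5.5}$$

*Example 1* Let $\Omega$ be as in Theorem 3, and assume that it is convex or a planar polygon. We choose $\psi$ such that, for small $h$,

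$$\eta_h\ge ch^{\lambda_\Omega}. \tag{5.6}$$

If $\Omega$ is convex, any nonconstant eigenfunction will do. Indeed, $\nabla^2\psi\neq0$ on some closed interior ball. On each cell in this ball, the squared $L^2$ distance of $\nabla\psi$ from the constants is at least $ch^{d+2}$.

On a nonconvex polygon, every $z\in D(A)$ has near the largest corner the form $c(z)r^{\lambda_\Omega}\cos(\lambda_\Omega\varphi)$ plus an $H^2$ function. The coefficient $c(\cdot)$ is a nonzero continuous functional on $D(A)$ [12, Chap. 4]. The eigenfunctions span a dense subspace of $D(A)$, so we can choose $\psi$ with $c(\psi)\ne0$. Scaling on one triangle at the corner gives $\eta_h\ge ch^{\lambda_\Omega}-Ch$, and hence (5.6).

Let $T=1$, $\phi=0$ and $\Psi=\max\psi>0$. Take a nonzero $\theta\in C_c^\infty(0,1)$ with $\theta\ge0$, and put $\hat\theta(s)=\int_0^1e^{-s(1-t)}\theta(t)\,dt$. We place the support of $\theta$ so close to $1$ that

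$$\delta:=\Psi\big(\nu^2\hat\theta(\nu)-\hat\theta(1)\big)>0 .$$

Set

$$y=-\delta(1-t)-\theta(t)(\Psi-\psi),\qquad y_0=-\delta,\qquad f=y_t+Ay+1 .$$

Since $y_0$ is constant, $y-Y[u]=(\mathcal G-\mathcal G_{h,k})(f+u-y_0)$. So (5.1) holds by (3.15).

Finally let $\gamma\in(0,1)$, $x_*\in\Omega$, $D=d+2$ and $\varrho=(|x-x_*|^4+|t-\frac14|^2)^{1/4}$. We take $q=\varrho^\gamma$ near $(x_*,\frac14)$, and $q$ smooth and positive elsewhere. It has the required regularity because $|q_t|+|\nabla^2q|\le C\varrho^{\gamma-2}$ and $D\ge4$.

**Theorem 4** *For the data of Example 1 with any $\gamma\in(0,1)$, there is $c>0$ such that for all sufficiently small $h$ and $k$,*

$$\|u-u_{h,k}\|_{L^2(\Omega_T)}\ge ck^{1/2+\gamma}\quad\text{if }h^{2\lambda}\le ck, \tag{5.7}$$

$$\|u-u_{h,k}\|_{L^2(\Omega_T)}\ge ch^{\lambda_\Omega+\gamma}\quad\text{if }k\le ch^{2\lambda_\Omega}. \tag{5.8}$$

*Proof* *Step 1: expansion of $Z$.* For a scalar equation $z'+sz=g$, the dG(0) solution $z^n$ with $z^0=z(0)$ satisfies

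$$z^N-z(1)=s\sum_{n=1}^N(1+ks)^{-(N-n+1)}\int_{I_n}\big(z(t)-z(t_n)\big)\,dt. \tag{5.9}$$

This is bounded by $\frac k2\max|z'|$. For smooth $z$, its quotient by $k$ tends to $-\frac s2\int_0^1e^{-s(1-t)}z'\,dt$ as $k\to0$.

For the spatially constant part of $y$ we take $s=1$ and $z=-\delta(1-t)-\Psi\theta$. It contributes $-\frac k2\big(\delta(1-e^{-1})+\Psi\hat\theta(1)\big)+o(k)$ to $Z$.

For the part $\theta\psi$, let $z_s$ solve $z_s'+sz_s=\theta'+\nu\theta$ with $z_s(0)=0$. Then $z_\nu=\theta$, $z_s(1)=(\nu-s)\hat\theta(s)$, and $|z_s'|\le C$ uniformly in $s\ge1$. By (5.9), $z_s^N=z_s(1)+kb_k(s)$, where $|b_k|\le C$ and $b_k(s)\to\frac12\nu^2\hat\theta(\nu)$ as $(k,s)\to(0,\nu)$. With $\Lambda(s)=s\hat\theta(s)$, the contribution of this part to $Z$ is therefore

$$\Lambda(A_h)\rho_h+k\,b_k(A_h)P_h\psi .$$

Since $\rho_h\to0$, the spectral component of $P_h\psi$ outside any neighbourhood of $\nu$ tends to zero. Hence, in $L^2(\Omega)$ as $h,k\to0$,

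$$Z=k\zeta+\Lambda(A_h)\rho_h+o(k),\qquad\zeta=\tfrac12\big(\nu^2\hat\theta(\nu)\psi-\Psi\hat\theta(1)-\delta(1-e^{-1})\big). \tag{5.10}$$

The function $\zeta$ is continuous, and $\max\zeta=\frac12\delta e^{-1}>0$.

*Step 2: the mass of $v$.* In case (5.7) put $m=k$. By (5.4), $\|\Lambda(A_h)\rho_h\|\le Ch^{2\lambda}$. So (5.10) gives $\int_\Omega Z^+\ge cm$, provided $h^{2\lambda}/k$ is small enough.

In case (5.8) put $m=h^{2\lambda_\Omega}$. Galerkin orthogonality gives $(\rho_h,\psi)=-\eta_h^2/\nu+\|\psi-P_h\psi\|^2$. By (5.4) and (5.5),

$$(\Lambda(A_h)\rho_h,\psi)=\Lambda(\nu)(\rho_h,\psi)+O(\|\rho_h\|^2)=-\hat\theta(\nu)\eta_h^2(1+o(1)).$$

Also $(\Lambda(A_h)\rho_h,1)=\Lambda(1)(\nu-1)(\psi,1)=0$. Thus $(Z,\Psi-\psi)\ge c\eta_h^2-Ck$. Since $0\le\Psi-\psi\le C$, (5.6) gives $\int_\Omega Z^+\ge cm$, provided $k/m$ is small enough.

In both cases $h^3=o(m)$. From (5.2) with $\Sigma=\{Z>0\}$ and (3.13) with $p=1$, we obtain

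$$\|v\|_{L^1(\Omega_T)}\ge cm. \tag{5.11}$$

*Step 3: concentration.* Define $r$ by $r^{D+\gamma}=\varepsilon$, and let $\tilde v=Kr^\gamma\mathbf 1_{\{\varrho<r\}}$. For $t\ge1/2$, the lower bound in (2.2) gives $\mathcal G\tilde v\ge c\|\tilde v\|_{L^1(\Omega_T)}\ge cK\varepsilon$. For $t\le1/2$ we have $y\le-\delta/2$ and $\mathcal G\tilde v\ge0$. So Lemma 5 applies for a large fixed $K$ and small $\varepsilon$, and it yields

$$(q,v)_T\le C\varepsilon r^\gamma .$$

By (5.11), at least half of the mass of $v$ lies in the set $\{q\le C\varepsilon r^\gamma/m\}$. Since $q\ge c\varrho^\gamma$, this set has measure at most $C(\varepsilon/m)^{D/\gamma}r^D$. The Cauchy–Schwarz inequality and $\varepsilon\ge m$ give

$$\|v\|_T^2\ge cm^2\Big(\frac m\varepsilon\Big)^{D/\gamma}r^{-D}=c\Big(\frac m\varepsilon\Big)^{2+D/\gamma}\varepsilon^{1+\gamma/(D+\gamma)}\ge c\Big(\frac m\varepsilon\Big)^{2+D/\gamma}m^{1+\gamma/4}.$$

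In case (5.7), and in case (5.8) on a convex domain, $\varepsilon\le Cm|\log m|$. In case (5.8) on a nonconvex polygon, $\varepsilon\le Cm^{\lambda/\lambda_\Omega}$. There we may take $\lambda$ as close to $\lambda_\Omega$ as we wish, because neither the data nor (5.8) involve $\lambda$. In every case we obtain $\|v\|_T^2\ge cm^{1+\gamma}$, which implies (5.7) and (5.8). □

*Example 2* Let $\Omega$ be the unit disc, $T=1/10$, $f=0$ and $q\equiv1$, so that $y_d=y$. Let $j\approx3.83$ be the first positive zero of the derivative of the Bessel function $J_0$. Put

$$\psi(x)=J_0(j|x|)/J_0(j),\qquad\nu=1+j^2\approx15.68 .$$

With $\ell(x)=1-|x|$ we have $c\ell^2\le1-\psi\le C\ell^2$. Set

$$y=-1-2\nu e^{-t}+e^{-\nu t}\psi,\qquad y_0=y(0),\qquad\phi=-1-2\nu e^{-T}+e^{-\nu T}.$$

Then $y_t+Ay=-1$. Since $2\nu e^{-t}-\nu e^{-\nu t}\ge\nu e^{-T}$ on $[0,T]$,

$$c(T-t+\ell^2)\le\phi-y\le C(T-t+\ell^2). \tag{5.12}$$

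These data are analytic and satisfy the hypotheses of [11]. By (5.4) and (5.5),

$$Y[u]^n=-1-2\nu(1+k)^{-n}+(1+k\nu)^{-n}\psi+O(h^2)\quad\text{in }L^2(\Omega), \tag{5.13}$$

uniformly in $n\le N$. In particular (5.1) holds.

**Theorem 5** *For the data of Example 2, all sufficiently small $k$ and all $h\le k$,*

$$\|u-u_{h,k}\|_{L^2(\Omega_T)}\ge ck^{3/4}|\log k|^{-3}.$$

*Proof* For fixed $s$ one has $(1+ks)^{-N}=e^{-sT}(1+\frac12s^2Tk)+O(k^2)$. So (5.13) gives

$$Z-y(T)=\tfrac12kT\nu\big(\nu e^{-\nu T}\psi-2e^{-T}\big)+O(k^2)\quad\text{in }L^2(\Omega).$$

Here $\nu e^{-\nu T}>3$. Let $\Sigma=\{\ell<c_1\sqrt k\}$ with a small fixed $c_1$. Then (5.12) and (5.2) yield

$$\int_\Sigma(\mathcal G_{h,k}v)^N\ge ck^{3/2}. \tag{5.14}$$

Let $R^2=K\varepsilon$, and let $\tilde v$ be the indicator function of $\{\ell<2R,\ t>T-2R^2\}$. On $\{\ell<R,\ t>T-R^2\}$, (2.2) gives $\mathcal G\tilde v\ge cR^2$. Elsewhere $\phi-y\ge cR^2$ by (5.12). So Lemma 5 applies for a large fixed $K$, and it gives

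$$\|v\|_{L^1(\Omega_T)}\le C\varepsilon^{3/2}\le C(k|\log k|)^{3/2}. \tag{5.15}$$

We have $\|Q^n\mathbf 1_\Sigma\|\le Ck^{1/4}$. Since $|\mathbf 1_\Sigma|^2_{x,r}\le C\sqrt k/r$, Lemmas 3 and 4 also give $\|Q^n\mathbf 1_\Sigma\|_\infty\le Cn^{-1/4}$. By (3.2), the left-hand side of (5.14) equals

$$\sum_{n=1}^N\int_{I_{N-n+1}}(v,Q^n\mathbf 1_\Sigma)\,dt .$$

We split this sum at $n=n_0$, and use the $L^2$ bound for $n\le n_0$ and the $L^\infty$ bound with (5.15) for $n>n_0$. This gives

$$ck^{3/2}\le Cn_0^{1/2}k^{3/4}\|v\|_T+Cn_0^{-1/4}(k|\log k|)^{3/2}.$$

If $n_0$ is a sufficiently large fixed multiple of $|\log k|^6$, the last term can be absorbed on the left. The assertion follows. □

Theorems 3 and 4 determine both exponents for problem (1.1)–(1.2) on the convex domains considered here and on Lipschitz polygons. They do not decide whether the logarithms in (4.2) are necessary. For the subclass $f=0$ we have proved no lower bound in $h$, and Theorems 3 and 5 only place the best general exponent of $k$ between $1/2$ and $3/4$.

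## References

1. Bergh, J., Löfström, J.: *Interpolation Spaces. An Introduction*. Springer, Berlin (1976)
2. Brenner, S.C., Gedicke, J., Sung, L.-Y.: $P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints. *IMA J. Numer. Anal.* **40**, 1–28 (2020)
3. Brenner, S.C., Scott, L.R.: *The Mathematical Theory of Finite Element Methods*, 3rd edn. Springer, New York (2008)
4. Caffarelli, L., Petrosyan, A., Shahgholian, H.: Regularity of a free boundary in parabolic potential theory. *J. Am. Math. Soc.* **17**, 827–869 (2004)
5. Casas, E., Mateos, M., Vexler, B.: New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.* **20**, 803–822 (2014)
6. Christof, C., Vexler, B.: New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints. *ESAIM Control Optim. Calc. Var.* **27**, Article 4 (2021)
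7. Dauge, M.: *Elliptic Boundary Value Problems on Corner Domains*. Lecture Notes in Mathematics, vol. 1341. Springer, Berlin (1988)
8. Davies, E.B.: *Heat Kernels and Spectral Theory*. Cambridge University Press, Cambridge (1989)
9. Deckelnick, K., Hinze, M.: Variational discretization of parabolic control problems in the presence of pointwise state constraints. *J. Comput. Math.* **29**, 1–16 (2011)
10. Falk, R.S.: Approximation of a class of optimal control problems with order of convergence estimates. *J. Math. Anal. Appl.* **44**, 28–47 (1973)
11. Gong, W., Hinze, M.: Error estimates for parabolic optimal control problems with control and state constraints. *Comput. Optim. Appl.* **56**, 131–151 (2013)
12. Grisvard, P.: *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston (1985)
13. Gyrya, P., Saloff-Coste, L.: *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*. Astérisque, vol. 336. Société Mathématique de France, Paris (2011)
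14. Hinze, M.: A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.* **30**, 45–63 (2005)
15. Leykekhman, D., Vexler, B.: Pointwise best approximation results for Galerkin finite element solutions of parabolic problems. *SIAM J. Numer. Anal.* **54**, 1365–1384 (2016)
16. Li, B.: Analyticity, maximal regularity and maximum-norm stability of semi-discrete finite element solutions of parabolic equations in nonconvex polyhedra. *Math. Comput.* **88**, 1–44 (2019)
17. Meidner, D., Rannacher, R., Vexler, B.: A priori error estimates for finite element discretizations of parabolic optimization problems with pointwise state constraints in time. *SIAM J. Control Optim.* **49**, 1961–1997 (2011)
18. Meyer, C.: Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints. *Control Cybern.* **37**, 51–83 (2008)
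19. Mitrea, M.: Dirichlet integrals and Gaffney–Friedrichs inequalities in convex domains. *Forum Math.* **13**, 531–567 (2001)
20. Savaré, G.: Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* **152**, 176–201 (1998)
21. Schatz, A.H., Thomée, V., Wahlbin, L.B.: Stability, analyticity, and almost best approximation in maximum norm for parabolic finite element equations. *Commun. Pure Appl. Math.* **51**, 1349–1385 (1998)
22. Thomée, V.: *Galerkin Finite Element Methods for Parabolic Problems*, 2nd edn. Springer, Berlin (2006)
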